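# On the Size of Lossy Power Networks Whose Potential Is Not Minimized at Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the network potential descended by the energy-based controller of Arghir and Dörfler, whose global minimum they associate with angle synchronization. We assume equal electromotive-force amplitudes, stator and line impedance angles in an interval $[\alpha,\beta]\subset(0,\pi/2)$ of length $\varepsilon$, and shunt admittances at most $\gamma$ times the local stator admittance in modulus. If $\varepsilon=0$ and $\gamma$ is small, synchrony is the global minimum on every network. If $\varepsilon>0$, no positive $\gamma$ is small enough, and we determine the order of the smallest counterexample. Among radial networks, for fixed $\alpha,\beta$ and $\gamma\to0$, it has $\Theta(\gamma^{-1/p})$ buses, where $p=\log_2\sec(\varepsilon/2)$. Among all networks it has $\Theta(\varepsilon^{-3}\ln(1/\gamma))$ buses, with absolute constants, once $\gamma$ is small in terms of $\alpha$. The lower bounds follow from a quantitative maximum principle for AC circuits. The matching examples have strongly graded impedances, and in them the controller leaves the synchronized flow unstable however large the damping.

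## I. Introduction

This paper addresses two questions about the controller of Arghir and Dörfler [1]: when its potential is minimized by equal rotor angles, and how large a lightly loaded network must be for this to fail.

Under a damping condition, the controller drives a full-order multi-machine system to the critical set of a network potential $\mathcal S$. The global minimum of $\mathcal S$ is identified in [1] with angle synchronization. This is illustrated on two and three machines and attributed to typical parameters, but no condition is proved. It does hold for equal electromotive forces and no shunts, so one would expect it to hold under light load.

One obstacle to a proof is that eliminating the buses produces couplings of uncontrolled sign. Synchronization results for lossy networks commonly postulate these signs [2] or assume a uniform $X/R$ ratio [3]. We use instead a ground-state substitution, familiar from Schrödinger operators, which reduces the question to the phases of the bus voltages at synchrony.

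A second obstacle is that these voltages obey no maximum principle. It is classical that $RC$, and hence $RL$, networks can amplify voltages [4], [5]. Comparison results for graphs with complex weights are given in [6]. For elliptic equations with complex coefficients, $L^p$ estimates are obtained by testing against gradients of power functions [7], [8]. Here we need a pointwise bound that depends only on the number of buses $n$ and the angle spread $\varepsilon$.

The matrix-tree theorem bounds the amplification by $e^{O(\varepsilon^2n)}$. We improve this to $2\pi e^{O(\varepsilon^3n)}$, borrowing the convex test functions of [7], [8] but fitting the function to the solution. On trees we obtain $n^{\log_2\sec(\varepsilon/2)}$. A single construction shows that the order $\varepsilon^3n$ and the tree exponent are both sharp, already for the synchronization question. We know of no earlier determination of either.

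Sections II and III fix the notation and the model. Section IV derives a certificate for synchrony and states the main theorem. Section V proves the lower bounds, Section VI constructs the examples, and Section VII evaluates one case.

## II. Notation

We identify the $\alpha\beta$-plane with $\mathbb C$ and write $\mathrm j$ for the imaginary unit. The vector of ones is $\mathbb 1$, the $n$-torus is $\mathbb T^n$, and $x_+=\max(x,0)$. For a matrix, $\|W\|=\max_k\sum_l|W_{kl}|$ is the norm induced by the maximum norm. Integrals run over $\phi\in\mathbb R/2\pi\mathbb Z$, and $|I|$ is the measure of a set of angles. For $a\in\mathbb C$ we put $\ell_a(\phi)=\operatorname{Re}(ae^{-\mathrm j\phi})$.

## III. Modelling

### A. Steady-state circuit

As in [1], a *network* is a connected graph on $n$ buses, each with a machine and a shunt. It is *radial* if the graph is a tree. At the frequency $\omega_0>0$, the stator, line and shunt admittances are
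$$y_k=\frac1{R_{s,k}+\mathrm j\omega_0L_{s,k}},\qquad y_{kl}=\frac1{R_{kl}+\mathrm j\omega_0L_{kl}},\qquad \sigma_k=G_k+\mathrm j\omega_0C_k,$$
with all parameters positive.

**Assumption 1.** All electromotive forces have the same amplitude, as recommended in [1, Remark 3]. □

After scaling, the electromotive forces are $\xi_k=e^{\mathrm j\theta_k}$, where $\theta\in\mathbb T^n$ collects the rotor angles. The bus voltages solve
$$y_k(\xi_k-v_k)=\sigma_kv_k+\sum_{l\sim k}y_{kl}(v_k-v_l).\tag{1}$$
Let $\mathcal L$ be the Laplacian with weights $y_{kl}$, and let $\Lambda=\operatorname{diag}(y_k)$ and $\Sigma=\operatorname{diag}(\sigma_k)$. The loaded and unloaded voltage maps are
$$T=(\mathcal L+\Lambda+\Sigma)^{-1}\Lambda,\qquad W=(\mathcal L+\Lambda)^{-1}\Lambda .$$
The inverted matrices are symmetric with positive definite real part, hence nonsingular. We have $v=T\xi$ and $W\mathbb 1=\mathbb 1$. The voltage at synchrony is $w=T\mathbb 1$.

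**Assumption 2.** The impedance angles $-\arg y_k$ and $-\arg y_{kl}$ lie in $[\alpha,\beta]\subset(0,\pi/2)$, and $|\sigma_k|\le\gamma|y_k|$ for all $k$. □

We call $\gamma$ the *load level*. The magnitudes of $y_k$ and $y_{kl}$ are unrestricted. Set
$$\varepsilon=\beta-\alpha,\quad \delta=\frac\varepsilon2,\quad \chi=\frac{\alpha+\beta}2,\quad p=\log_2\sec\delta,\quad \kappa=\frac{\sin(\alpha/2)}{1+\sin(\alpha/2)} .$$
The *normalized* stator and line admittances $\hat y=e^{\mathrm j\chi}y$ lie in the sector
$$\mathcal C=\{z\ne0:|\arg z|\le\delta\}.$$
Normalization does not change $W$.

### B. Network potential

The potential [1, (24)] is the magnetic energy of the stators and lines minus the electric energy of the capacitors:
$$2\omega_0\mathcal S(\theta)=-\operatorname{Im}\Big[\sum_ky_k|\xi_k-v_k|^2+\sum_{\{k,l\}}y_{kl}|v_k-v_l|^2+\sum_k\sigma_k|v_k|^2\Big].$$
Multiplying (1) by $\bar v_k$ and summing gives
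$$2\omega_0\mathcal S(\theta)=-\operatorname{Im}\sum_ky_k(1-\bar\xi_kv_k).\tag{2}$$
Since $\Lambda T$ is symmetric, this equals a constant plus $\sum_{k,l}\operatorname{Im}(y_kT_{kl})\cos(\theta_k-\theta_l)$. Thus $\theta=0$ is always critical, and
$$\omega_0\,\partial_{\theta_k}^2\mathcal S(0)=-\operatorname{Im}\big[y_k(w_k-T_{kk})\big].\tag{3}$$

## IV. Problem Formulation

**Definition 1 (Synchronizing network).** A network is *synchronizing* if the global minimizers of $\mathcal S$ are exactly the points with $\theta_1=\dots=\theta_n$. □

### A. A certificate for synchrony

**Lemma 4.1 (Load and gain).** Under Assumptions 1 and 2, a network with $\gamma\|W\|<\kappa$ is synchronizing.

*Proof of Lemma 4.1:*

**Step 1:** (Voltage phases) By (1), $w=\mathbb 1-W\Lambda^{-1}\Sigma w$. Hence $d=\max_k|w_k-1|$ satisfies $d\le\gamma\|W\|(1+d)$, which gives $d<\sin(\alpha/2)$. In particular $w_k\neq0$ and $|\arg w_k|<\alpha/2$.

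**Step 2:** (Substitution) For arbitrary $\theta$, put $u_k=v_k/w_k$. Multiply (1) by $w_k$, multiply the corresponding equation for $w$ by $v_k$, and subtract. The shunts cancel:
$$y_kw_k(\xi_k-u_k)=\sum_{l\sim k}y_{kl}w_kw_l(u_k-u_l).\tag{4}$$
By (2),
$$2\omega_0\big(\mathcal S(\theta)-\mathcal S(0)\big)=-\operatorname{Im}\sum_ky_kw_k\bar\xi_k(\xi_k-u_k).$$
Write $\bar\xi_k=(\bar\xi_k-\bar u_k)+\bar u_k$ and apply (4) to the second part. The right-hand side becomes
$$-\sum_k\operatorname{Im}(y_kw_k)|\xi_k-u_k|^2-\sum_{\{k,l\}}\operatorname{Im}(y_{kl}w_kw_l)|u_k-u_l|^2 .$$
By Step 1, all $y_kw_k$ and $y_{kl}w_kw_l$ have arguments in $(-\pi,0)$. The expression is therefore nonnegative. It vanishes only if $\xi=u$ and $u$ is constant on the connected graph. ∎

### B. Main result

**Problem 1 (Smallest counterexample).** Given $\alpha,\beta,\gamma$, find the least number of buses $n_{\rm mesh}$ of a network that satisfies Assumptions 1 and 2 and is not synchronizing. Find also the least number $n_{\rm rad}$ among radial networks.

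**Theorem 4.2 (Size laws).** Let $0<\alpha<\beta<\pi/2$ and $0<\gamma\le1$. Then
$$\Big(\frac\kappa\gamma\Big)^{1/p}\ \le\ n_{\rm rad}\ \le\ 4\Big(\frac{11}\gamma\Big)^{1/p},\tag{5}$$
$$\frac1{200\,\varepsilon^3}\ln\frac{\kappa}{2\pi\gamma}\ \le\ n_{\rm mesh}\ \le\ \frac{120}{\varepsilon^3}\ln\frac{11}\gamma .\tag{6}$$
The upper bounds are witnessed by a binary tree and by a planar graph of degree at most four, respectively. In both, synchrony is not even a local minimum of $\mathcal S$.

If instead $\alpha=\beta$ and $\gamma<\kappa$, every network satisfying Assumptions 1 and 2 is synchronizing.

For $\gamma\le(\kappa/2\pi)^2$, the two sides of (6) agree up to an absolute factor, uniformly in $\varepsilon$. The proof occupies the next two sections.

## V. Lower Bounds

By Lemma 4.1, a counterexample needs $\|W\|\ge\kappa/\gamma$. We therefore bound $\|W\|$ in terms of $n$, using only that $\hat y_k,\hat y_{kl}\in\mathcal C$.

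### A. Radial networks

**Proposition 5.1 (Radial gain).** On a radial network, $\sum_l|W_{kl}|^q\le1$ for every $k$, where $q=1/(1-p)$. Consequently $\|W\|\le n^p$.

*Proof of Proposition 5.1:*

**Step 1:** (A scalar inequality) For $1\le r\le2$ and $a,b>0$,
$$(a+b)^r\le a^r+b^r+(2^r-2)(ab)^{r/2}.\tag{7}$$
This is known [9], and we include a proof. By homogeneity and symmetry, take $a=e^x$ and $b=e^{-x}$ with $x\ge0$. It suffices that $(2\cosh x)^r-2\cosh rx$ be nonincreasing. With $\tau=e^{-2x}$, its derivative has the sign of $(1+\tau)^{r-1}(1-\tau)-(1-\tau^r)$. Bernoulli's inequality and the weighted arithmetic-geometric mean inequality give
$$(1+\tau)^{r-1}(1-\tau)\le1-(2-r)\tau-(r-1)\tau^2\le1-\tau^r .$$

**Step 2:** (Parallel admittances) Take $r=2/q$, which lies in $[1,2]$ and satisfies $2^r-2=2\cos\varepsilon$. For $z,z'\in\mathcal C$, inequality (7) yields
$$\big(|z|^q+|z'|^q\big)^{2/q}\le|z|^2+|z'|^2+2|z||z'|\cos\varepsilon\le|z+z'|^2.\tag{8}$$

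**Step 3:** (Thévenin reduction) Root the tree at $k$ and apply arbitrary electromotive forces $f_l$. Reduce the unloaded circuit from the leaves upwards. We claim that every two-terminal circuit arising in this way is a source $\sum_lc_lf_l$, with $\sum_l|c_l|^q\le1$, behind an admittance in $\mathcal C$.

The claim holds for one machine, and $\mathcal C$ is closed under sums and reciprocals. A line in series leaves the source unchanged. A parallel connection multiplies two coefficient vectors by $z/(z+z')$ and $z'/(z+z')$ and adds them. Their supports are disjoint, so (8) preserves the claim.

At the root $c_l=W_{kl}$, and Hölder's inequality gives $\sum_l|W_{kl}|\le n^{1-1/q}=n^p$. ∎

### B. Meshed networks

We now view the voltages as $n$ points in the plane. We will enlarge the unit disc by absorbing any point that creates only a very blunt corner. Each such step adds little perimeter, and the circuit equations will show that no point is left outside at the end.

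Let $K\subset\mathbb C$ be nonempty, compact and convex, with support function $h=\max_{b\in K}\ell_b$. For $a\in\mathbb C$ define
$$g_a=(\ell_a-h)_+,\qquad I_a=\{\phi:g_a(\phi)>0\},\qquad F(a)=\int g_a(\phi)e^{\mathrm j\phi}\,d\phi .$$
The directions strictly separating $a$ from $K$ form an open convex cone. So $I_a$ is an open arc, empty exactly when $a\in K$. On this arc $g_a''\le-g_a$ by Appendix A, so $g_a$ is concave there. The map $F$ vanishes on $K$.

**Lemma 5.2 (Sector monotonicity).** Let $0<\delta\le\pi/52$. Let $a\ne b$ be points not both in $K$, and suppose that each of $I_a,I_b$ is empty or longer than $26\delta$. Then
$$\operatorname{Re}\Big[z\,(a-b)\overline{\big(F(a)-F(b)\big)}\Big]>0\qquad\text{for all }z\in\mathcal C .$$

*Proof of Lemma 5.2:* Put
$$d=|g_a-g_b|,\qquad s=\frac{|\ell_{a-b}|}{|a-b|},\qquad s_0=\sin\delta .$$
Then $d\le|a-b|s$, with equality on $I_a\cap I_b$. Wherever $g_a-g_b$ is nonzero, it has the sign of $\ell_{a-b}$. Hence $\zeta=(a-b)\overline{(F(a)-F(b))}$ satisfies
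$$\operatorname{Re}\zeta=|a-b|\int s\,d,\qquad|\zeta|\le|a-b|\int d .$$
It suffices to show
$$\int(s-s_0)\,d>0,\tag{9}$$
since then $\operatorname{Re}\zeta>|\zeta|\sin\delta$, that is, $|\arg\zeta|<\pi/2-\delta$.

The function $s$ is a translate of $|\sin\phi|$. So $E=\{s\le2s_0\}$ has measure $4\arcsin(2s_0)\le8.1\delta$, and each half-circle contains half of it.

**Case 1:** ($|I_a\cap I_b|\ge9\delta$) The set $(I_a\cap I_b)\setminus E$ has measure at least $0.9\delta$. On it, the integrand of (9) is at least $2s_0^2|a-b|$. The integrand can be negative only on $\{s<s_0\}$, which has measure $4\delta$, and there it is at least $-s_0^2|a-b|/4$. The integral is thus at least $0.8\,\delta s_0^2|a-b|>0$.

**Case 2:** ($|I_a\cap I_b|<9\delta$) Consider
$$g=(g_a-g_b)_+=\big(\ell_a-\max(h,\ell_b)\big)_+ .$$
This is the function $g_a$ formed with $\operatorname{conv}(K\cup\{b\})$ in place of $K$. It is therefore concave on the arc $J$ where it is positive, and $J$ lies in the half-circle $\{\ell_{a-b}>0\}$.

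If $a\in K$, then $g=0$. Otherwise $J\supset I_a\setminus I_b$, so $|J|>17\delta$. Concavity and the bound on $|E|$ give
$$\int g\ge8.5\,\delta\max g,\qquad\int_Eg\le4.05\,\delta\max g .$$
More than half of the mass of $g$ thus lies where $s>2s_0$, so $\int(s-s_0)g>0$. The same argument applies to $(g_b-g_a)_+$. At least one of $a,b$ is outside $K$, and adding the two parts proves (9). ∎

**Proposition 5.3 (Meshed gain).** On every network,
$$\|W\|\le\min\big\{\sec^n\delta,\ 2\pi e^{200\varepsilon^3n}\big\}.$$

*Proof of Proposition 5.3:*

**Step 1:** (Determinant bound) Write $e^{\mathrm j\chi}(\mathcal L+\Lambda)=X+\mathrm jY$ with $X,Y$ real symmetric. Let $H$ be $\mathcal L+\Lambda$ with every admittance replaced by its modulus. Then $X\succeq H\cos\delta\succ0$, so
$$|\det(X+\mathrm jY)|=\det X\,\big|\det(I+\mathrm jX^{-1/2}YX^{-1/2})\big|\ge\cos^n\!\delta\,\det H .$$
By Appendix B, $\sum_l|W_{kl}|\le\det H/|\det(X+\mathrm jY)|$. This proves the first bound.

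The first bound implies the second if $\delta=0$. It also does so if $\delta>\pi/52$, because then $\ln\sec\delta\le\delta^2\le3\varepsilon^3$. Assume from now on that $0<\delta\le\pi/52$, and put $\eta=26\delta=13\varepsilon\le\pi/2$.

**Step 2:** (Absorption) Let $v=Wf$ with all $|f_k|\le1$. Start with $K$ equal to the closed unit disc. While some bus has $0<|I_{v_k}|\le\eta$ with respect to the current $K$, replace $K$ by $\operatorname{conv}(K\cup\{v_k\})$. This stops after at most $n$ steps. For the final $K$, each $I_{v_k}$ is empty or longer than $\eta$.

**Step 3:** (Every voltage is absorbed) Form $F$ with the final $K$. Multiply the $k$th normalized, unloaded bus equation by $\overline{F(v_k)}$ and sum. Since $F(f_k)=0$,
$$\sum_k\hat y_k(v_k-f_k)\overline{\big(F(v_k)-F(f_k)\big)}+\sum_{\{k,l\}}\hat y_{kl}(v_k-v_l)\overline{\big(F(v_k)-F(v_l)\big)}=0 .$$
By Lemma 5.2, each term is zero or has positive real part. If some $v_k$ were outside $K$, the $k$th stator term would have positive real part, a contradiction. Hence all $v_k\in K$.

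**Step 4:** (Effect of one step) Absorbing $a$ replaces $h$ by $h_1=h+g$, where $g=g_a$. By Appendix A, the perimeter increases by $\Delta P=\int g$.

On $I_a$ we have $h_1=\ell_a$, so $h_1''+h_1=0$, and $g$ vanishes at the endpoints. Integration by parts gives $\int(h_1g-h_1'g')=0$. Substituting $h=h_1-g$ in the area formula, we find that the area increases by
$$\Delta A=\frac12\int(g'^2-g^2)\ \ge\ \frac12\Big(\frac{\pi^2}{\eta^2}-1\Big)\int g^2\ \ge\ \frac{3\pi^2}{8\eta^3}(\Delta P)^2 .\tag{10}$$
The first inequality is Wirtinger's. The second uses Cauchy–Schwarz and $\eta\le\pi/2$.

**Step 5:** (Isoperimetry) Let $L=\lfloor3\pi^3/(8\eta^3)\rfloor$. The number inside the floor is at least $3$, so $L\ge8/\eta^3$.

Consider at most $L$ consecutive steps, ending with perimeter $P$. The area they add is at most the final area, which is at most $P^2/4\pi$. By Cauchy–Schwarz and (10),
$$\sum\Delta P\le\Big(L\cdot\frac{8\eta^3}{3\pi^2}\cdot\frac{P^2}{4\pi}\Big)^{1/2}\le\frac P2 .$$
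The perimeter thus at most doubles over these steps, and its final value is at most $4\pi\,2^{n/L}$. The final set contains the segment $[0,v_k]$, so its perimeter is at least $2|v_k|$. Therefore
$$|v_k|\le2\pi\,2^{\,13^3\varepsilon^3n/8}\le2\pi e^{200\varepsilon^3n}.\qquad∎$$

## VI. Construction of Counterexamples

### A. Layered networks

A bus fed through two lines of different angles takes an average of two voltages with complex weights. The weights sum to one, but their moduli sum to more than one. We cascade this operation, separating the stages by impedance level as is customary in network synthesis.

Fix $0<\varphi\le\delta$. Consider a connected graph with layers $0,\dots,N$, in which each bus of layer $i\ge1$ is joined to two distinct buses of layer $i-1$. Label these two lines $+1$ and $-1$. There are no other lines.

Fix a bus $o$ in layer $N$. Each of the $2^N$ paths $\rho$ descending from $o$ to layer $0$ has a label sum $X_\rho$ and a weight
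$$c_\rho=(2\cos\varphi)^{-N}e^{\mathrm j\varphi X_\rho}.$$
Call the graph *coherent* if $c_\rho$ depends only on the endpoint of $\rho$.

**Proposition 6.1 (Loss of the minimum).** Let $0<\gamma\le1$. A coherent graph with $\sec^N\varphi\ge11/\gamma$ admits parameters satisfying Assumptions 1 and 2 for which $\partial^2_{\theta_o}\mathcal S(0)<0$.

*Proof of Proposition 6.1:*

**Step 1:** (Parameters) For small $t>0$, choose the following normalized admittances:

- $t^ie^{\pm\mathrm j\varphi}$ for the lines labelled $\pm1$ between layers $i$ and $i-1$;
- $1$ for the stators of layer $0$;
- $t^{N+1}$ for all other stators.

Put a resistive load $\sigma_k=\gamma$ on a subset $U$ of layer $0$, chosen below. For now, let all other shunts vanish.

**Step 2:** (Limit circuit) Divide the equations (1) of layer $i$ by $t^i$ and let $t\to0$. In layer $0$ the limit is $v_k=\xi_k$ off $U$ and $v_k=(1-\mu)\xi_k$ on $U$, where
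$$\mu=\frac{\gamma e^{\mathrm j\chi}}{1+\gamma e^{\mathrm j\chi}},\qquad|\mu|\ge\frac\gamma2 .$$
In the other layers the limit is
$$2\cos\varphi\;v_k=e^{\mathrm j\varphi}v_{k_+}+e^{-\mathrm j\varphi}v_{k_-},$$
where $k_\pm$ are the two lower neighbours of $k$. The limit system is triangular and nonsingular, so $T$ converges. In particular $T_{oo}\to0$ and $w_o\to1-\mu\sum_{\rho\to U}c_\rho$, where the sum runs over paths ending in $U$. By (3),
$$\frac{\omega_0}{|y_o|}\partial_{\theta_o}^2\mathcal S(0)\ \longrightarrow\ \sin\chi+\sum_{\rho\to U}x_\rho,\qquad x_\rho=\operatorname{Im}\big(e^{-\mathrm j\chi}\mu c_\rho\big).\tag{11}$$

**Step 3:** (Placement of loads) Let $Q=\sec^N\varphi$ and $\psi=\arg(e^{-\mathrm j\chi}\mu)$. Since $\sum_\rho c_\rho=1$, we have $\sum_\rho x_\rho\le|\mu|$. Using $|\sin x|\ge(1-\cos2x)/2$ and averaging over the $2^N$ label sequences,
$$\sum_\rho|x_\rho|\ge\frac{|\mu|Q}2\big(1-\cos2\psi\,\cos^N2\varphi\big)\ge\frac{|\mu|}2(Q-1).$$
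The last step uses $0\le\cos2\varphi\le\cos\varphi$.

By coherence, we can choose $U$ so that the paths ending in $U$ are exactly those with $x_\rho<0$. Since $Q-3\ge8/\gamma$,
$$\sum_{\rho\to U}x_\rho=\frac12\sum_\rho\big(x_\rho-|x_\rho|\big)\le-\frac{|\mu|}4(Q-3)\le-1 .$$
The limit in (11) is at most $\sin\chi-1<0$.

**Step 4:** (Positive parameters) Fix $t>0$ for which the second derivative is negative. By continuity, it stays negative if we lower the loads on $U$ slightly and then add sufficiently small positive conductances and capacitances at all buses. The resulting network satisfies Assumption 2. ∎

### B. Completion of the proof

*Proof of Theorem 4.2:*

**Step 1:** (Lower bounds) A network that is not synchronizing has $\|W\|\ge\kappa/\gamma$ by Lemma 4.1. Propositions 5.1 and 5.3 give the left sides of (5) and (6). If $\varepsilon=0$, Proposition 5.3 gives $\|W\|\le1$, which proves the final assertion.

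**Step 2:** (Radial example) Take $\varphi=\delta$ and the complete binary tree with root $o$ and depth $N=\lceil p^{-1}\log_2(11/\gamma)\rceil$. Each leaf ends exactly one path, so the tree is coherent. Moreover $\sec^N\delta=2^{pN}\ge11/\gamma$. Proposition 6.1 applies, and the number of buses is
$$2^{N+1}-1\le4(11/\gamma)^{1/p}.$$

**Step 3:** (Meshed example) We fold the tree onto a cylinder. Let $m=\lceil\pi/\delta\rceil\ge5$ and $\varphi=\pi/m$, so that $0.4\varepsilon\le\varphi\le\min(\delta,\pi/5)$. The buses are the pairs $(i,r)$ with $0\le i\le N$ and $r\in\mathbb Z/m\mathbb Z$. For $i\ge1$, join $(i,r)$ to $(i-1,r)$ with label $+1$ and to $(i-1,r+1)$ with label $-1$. This graph is connected and planar, with degree at most four.

A path from $o=(N,0)$ with $b$ negative labels ends at $(0,b\bmod m)$. Its weight has phase factor $e^{\mathrm j\varphi N}e^{-2\pi\mathrm jb/m}$, so the graph is coherent.

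Put $\lambda=\ln(11/\gamma)\ge\ln11$ and $N=\lceil2\lambda/\varphi^2\rceil$. Since $\ln\sec\varphi\ge\varphi^2/2$, Proposition 6.1 applies. The number of buses is
$$m(N+1)\le\frac\pi\varphi\Big(\frac{2\lambda}{\varphi^2}+2\Big)\le\frac{2.4\,\pi\lambda}{\varphi^3}\le\frac{120\lambda}{\varepsilon^3}.\qquad∎$$

**Remark 1 (Identical machines).** Failure at every load level also occurs on trees with identical machines, at the cost of more buses. In the radial example, take $1/t$ to be an integer. Replace each bus of layer $0$ by a star of $t^{-N-1}$ buses, each with normalized stator admittance $t^{N+1}$ and an equal share of the shunt. Give the star lines impedance angle $\chi$ and let their impedance tend to zero. The right-hand side of (3) at $o$ converges to its former negative value. □

### C. Consequence for the closed loop

**Corollary 6.2 (Stability of the synchronized flow).** Apply the controller [1, (31)] under the damping condition [1, (30)], and restrict the dynamics to the invariant set where the rotor currents equal their references. On a synchronizing network, the synchronized flow is locally asymptotically stable. On the networks of Proposition 6.1 it is unstable, for all inertias and all dampings satisfying that condition.

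*Proof of Corollary 6.2:* We use the function $\tilde{\mathcal H}$ of Appendix C. Being real analytic on a torus, $\mathcal S$ has finitely many critical values.

On a synchronizing network, the proper and nonincreasing function $\tilde{\mathcal H}$ is minimized exactly on the synchronized flow, which is therefore stable. Solutions that start below the next critical value can approach no other critical points, so they converge to this flow.

In the examples, there are states with $\tilde{\mathcal H}<\mathcal S(0)$ arbitrarily close to the synchronized flow. Their solutions approach the critical points with value below $\mathcal S(0)$. These form a compact set disjoint from the synchronized flow, which proves instability. ∎

## VII. Numerical Illustration

Take impedance angles between $25^\circ$ and $85^\circ$ and a load level $\gamma=0.01$. Then $\kappa\approx0.178$ and $1/p\approx4.82$. By (5), every radial network with at most $10^6$ buses that satisfies Assumptions 1 and 2 is synchronizing.

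For the cylinder we may take $m=6$ and $N=49$, since $\sec^{49}30^\circ>1100$. Together with the determinant bound of Proposition 5.3, this gives
$$20\le n_{\rm mesh}\le300 .$$

## VIII. Conclusions

For equal electromotive forces, the identification in [1] of the minimum of the network potential with synchrony is correct under light load, but the admissible load depends on the size of the network. It is bounded away from zero when the $X/R$ ratio is uniform. For a fixed angle interval of length $\varepsilon>0$, the largest load level that is safe on all networks with at most $n$ buses decays as $n^{-\log_2\sec(\varepsilon/2)}$ on trees and as $e^{-\Theta(\varepsilon^3n)}$ on general graphs. Beyond these levels, additional damping cannot strengthen the convergence theorem of [1] to a guarantee of angle synchronization.

These are worst-case statements. The examples use strongly graded impedances, and the positive results do not exclude other local minima. The best constant in the exponent $\varepsilon^3n$ remains open.

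## Appendix

### A. Elements of plane convexity

The following facts are standard; see [10]. The support function $h$ of a nonempty compact convex set in the plane is Lipschitz and satisfies $h''+h\ge0$ as a distribution. Adjoining a point $a$ and taking the convex hull replaces $h$ by $\max(h,\ell_a)$. The perimeter $P$ and area $A$ satisfy
$$P=\int h,\qquad A=\frac12\int(h^2-h'^2),\qquad4\pi A\le P^2 .$$
Wirtinger's inequality states that a Lipschitz function $g$ vanishing outside an arc of length at most $\eta$ satisfies $\int g'^2\ge(\pi/\eta)^2\int g^2$.

### B. The forest formula

A rooted spanning forest has one marked bus in each component. Its weight is the product of $y_{kl}$ over its lines and of $y_l$ over its roots. By the all-minors matrix-tree theorem [11], $\det(\mathcal L+\Lambda)$ is the total weight of all such forests. Moreover, $W_{kl}\det(\mathcal L+\Lambda)$ is the total weight of those in which the component of $k$ has root $l$. These are polynomial identities, so they hold for complex admittances.

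### C. The closed-loop energy function

We use the following from [1, proof of Proposition 5.2, Step 2]. In the setting of Corollary 6.2, and in a frame rotating at $\omega_0$, the state consists of $\theta$ and a vector $e$ of speed, current and voltage errors. There is a constant matrix $\mathcal Q\succ0$ such that
$$\tilde{\mathcal H}=\tfrac12e^\top\mathcal Qe+\mathcal S(\theta)$$
is nonincreasing along solutions, and every solution approaches $\{e=0,\ \nabla\mathcal S(\theta)=0\}$. The synchronized flow is the set $\{e=0,\ \theta_1=\dots=\theta_n\}$. On any given network, condition [1, (30)] holds once all damping coefficients are sufficiently large.
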